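# BOOTSTRAPPING THE FULL DISTRIBUTION OF LEAST SQUARES IN LOW-LEVERAGE DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a regression with $n$ observations, $p$ parameters, and independent errors with a common unknown law. Bickel and Freedman bootstrapped one contrast when $p/n\to0$, but required $p^2/n\to0$ for the joint distribution of all the least squares estimates. Suppose the error law is sub-Gaussian and dominates a positive multiple of Lebesgue measure on some interval; no smoothness is assumed. A resampling law is constructed for which the bootstrap recovers the full $p$-dimensional distribution, in total variation and in the Mallows metric, at the rate $\sqrt{p/n}$. This holds for almost every sequence of designs with i.i.d. sub-Gaussian rows if $p/n\to0$, and for every sequence whose largest leverage is $o(1/\log n)$. No method has a faster rate, even for normal errors. The logarithm is needed: in the balanced one-way layout, uniform consistency is possible exactly when $p\log n/n\to0$. If sub-Gaussian tails are replaced by $r\ge4$ moments, consistency holds when the largest leverage is $o(n^{-2/r})$, and this exponent is sharp.

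KEY WORDS AND PHRASES: *Regression, Bootstrap, Total variation, Mallows metric, Leverage, Simultaneous inference.*

## 1. INTRODUCTION

This paper takes up a question left by Bickel and Freedman (1983), cited below as BF. The model is

$$Y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a given $n\times p$ matrix of rank $p<n$, the vector $\beta$ is unknown, and

$$\varepsilon_1,\dots,\varepsilon_n \text{ are independent, with unknown common law } F \text{ of mean } 0. \tag{1.2}$$

Write $\hat\beta$ for the least squares estimate and $Q=(X^TX)^{1/2}$. Let $\Psi_{np}(F)$ be the law of $Q(\hat\beta-\beta)$. Every method of simultaneous inference based on $\hat\beta-\beta$ is calibrated by this law.

BF showed that resampling the residuals works for each contrast if $p/n\to0$. For the whole of $\Psi_{np}(F)$ they used the Mallows metric $d_2$ and the inequality

$$d_2[\Psi_{np}(F),\Psi_{np}(G)]^2\le p\,d_2(F,G)^2, \tag{1.3}$$

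valid for laws of mean 0. This led them to the condition $p^2/n\to0$, together with an assumption on how fast the empirical law of the errors converges. Is the whole vector really so much harder than one contrast?

For light-tailed errors with a density component, and typical designs, it is not. The condition $p/n\to0$ is sufficient (Theorem 1.4) and necessary (Theorem 3.1). The approximation holds for all Borel sets at once, at the same rate as if the errors were known to be normal. To cover every design with equal leverages, exactly one factor $\log n$ must be paid (Theorems 1.3 and 3.2). These results do not come from a central limit theorem: in the range covered, any two distinct bounded error laws may give asymptotically singular distributions for $\hat\beta$ (Example 2.1).

### Notation

Put $H=X(X^TX)^{-1}X^T$ and $\Gamma=I-H$. The $H_{ii}$ are the leverages. To allow for $q\le p$ contrasts, let $U$ be an $n\times q$ matrix whose columns are orthonormal and lie in the column space of $X$. Its rows are $u_i^T$, and $h=\max_i|u_i|^2$. Let $\Psi(F)$ be the law of

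$$W=U^TX(\hat\beta-\beta)=U^T\varepsilon .$$

The main case is $U=XQ^{-1}$. Then $q=p$, $\Psi=\Psi_{np}$, and $h$ is the largest leverage.

Let $d_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Let $d_2(\mu,\nu)$ be the least root mean square Euclidean distance between random vectors with these laws. Put

$$d=d_{TV}+d_2 .$$

The Lévy–Prokhorov distance $d_{LP}$ is at most $\min(d_{TV},d_2^{2/3})$. On the line, leaving the common mass in place shows that

$$d_2(\mu,\nu)^2\le2\int x^2\,|\mu-\nu|(dx). \tag{1.4}$$

For $L\ge1$ and $a\ge1$, let $\mathcal F(L,a)$ consist of the laws $F$ of mean 0 such that

$$\int(1+x^4)\exp\{x^2/(La^2)\}\,F(dx)\le L, \tag{1.5}$$

$$F\ge L^{-1}\times\text{Lebesgue measure on some interval of length }1/L. \tag{1.6}$$

These classes increase with $L$. On a first reading take $a=1$; the union over $L$ is then the set of sub-Gaussian laws described in the abstract. Condition (1.6) allows most of the mass to be discrete or singular. It can always be arranged, for some $L$, by adding a little independent normal noise to $Y$.

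Write $\sigma_F^2$ for the variance of $F$, and $\psi_F(z)=\int e^{zx}F(dx)$ for complex $z$. Put $R=4\sqrt{\log n}/a$ and

$$\|f\|_L=\sup_{0<|z|\le R}\ |f(z)|\,|z|^{-2}\exp(-La^2|z|^2). \tag{1.7}$$

For a random variable, $\|\cdot\|_2$ is the root mean square.

The quantities $p,q,X,U,a$ may depend on $n$. Constants $C$ may change from line to line. They may depend on $L$ and on the sequence $(X,U,a)$, but not on $n$, $\beta$, or the error laws. Inequalities are asserted for large $n$, with the same uniformity.

One more definition is needed. Form $B\subset\{1,\dots,n\}$ by keeping each index independently with probability $\theta$, and let $M=\sum_{j\in B}u_ju_j^T$. Call $U$ *diffuse* if $ha^2\to0$ and, for each fixed $\theta=\frac12,\frac13,\dots$, the event

$$M\ge\tfrac12\theta I,\qquad \max_{i\notin B,\ j\in B}|u_i^TM^{-1}u_j|\le\frac1{a\log n} \tag{1.8}$$

has probability $1-O(n^{-2})$. Informally, a random part of the sample can absorb a change in any one error, with no member of that part moving far. Simple sufficient conditions appear in Theorems 1.3 and 1.4.

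The first result replaces (1.3). The distance on its right side is weak enough to be estimated at the rate $n^{-1/2}$, however rough $F$ may be.

**Theorem 1.1.** *Suppose $U$ is diffuse, and fix $L$. For all $F,G\in\mathcal F(L,a)$,*

$$d[\Psi(F),\Psi(G)]\le C\sqrt q\,\|\psi_F-\psi_G\|_L+Cn^{-1/2}.$$

*Proof.* Put $\delta=\|\psi_F-\psi_G\|_L$. By passing through $(F+G)/2$, it is enough to compare two laws $F_0,F_1$ of mean 0 which satisfy (1.5), have $\|\psi_{F_0}-\psi_{F_1}\|_L\le\delta$, and dominate $(2L)^{-1}$ times Lebesgue measure on the same interval $I_0$ of length $1/L$. Since $h\ge1/n$, we may assume $a^2\le n$.

*Step 1. Splitting off a smooth part.* Let $g_0$ be the beta$(5,5)$ density, carried to the middle half of $I_0$. Let

$$g=g_0*N(0,\tau^2),\qquad \tau=(12L\sqrt{\log n})^{-1},$$

and let $g_1$ be $g$ conditioned on $I_0$. Choose $\theta\in\{\frac12,\frac13,\dots\}$, depending only on $L$, so that $\theta g_1\le(2L)^{-1}$. For $t=0,1$,

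$$F_t=\theta g_1+(1-\theta)\nu_t',$$

where $\nu_t'$ is a probability and $\nu_t'\le2F_t$.

Put $m=a\sqrt{8L\log n}$. Obtain $\nu_t$ from $\nu'_t$ by moving the mass outside $[-m,m]$ to 0, and let $\bar F_t=\theta g+(1-\theta)\nu_t$. By (1.5) and the normal tail bound,

$$\int(1+x^2)\,|F_t-\bar F_t|(dx)\le Cn^{-4}.$$

Both $d_{TV}$ and $d_2^2$ are subadditive over products, and $U^T$ is a contraction. So (1.4) gives $d[\Psi(F_t),\Psi(\bar F_t)]\le C/n$. It remains to compare $\bar F_0$ with $\bar F_1$.

*Step 2. Moments.* Let $c_k=\int x^k\,d(\nu_1-\nu_0)$. Since the $F_t$ have mean 0,

$$c_0=0,\qquad |c_1|\le Cn^{-8},\qquad |c_k|\le2m^k .$$

Use (1.5) and $|zx|\le x^2/(2La^2)+La^2|z|^2/2$ to bound the effect of truncation. For $|z|\le R$,

$$\Big|\int e^{zx}\,d(\nu_1-\nu_0)\Big|\le C(\delta|z|^2+n^{-4})\exp(La^2|z|^2).$$

Let $K=\lfloor16\log n\rfloor$. Cauchy's estimate on the circle $|z|=\sqrt k/a$ gives

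$$|c_k|\le C(\delta+n^{-3})\,k!\,e^{Lk}\,(a/\sqrt k)^{k-2},\qquad 2\le k\le K. \tag{1.9}$$

*Step 3. Moving one error.* Let $B$ be the set of indices whose errors are drawn from $g$. Its law is the same under $\bar F_0$ and $\bar F_1$. Until Step 5, condition on a $B$ satisfying (1.8). The index $j$ will run over $B$, and $i,l$ over its complement.

For $0\le t\le1$, let $\mu_t$ be the law of

$$W=\sum_ju_jV_j+\sum_iu_i\xi_i .$$

Here the $V_j$ have density $g$, the $\xi_i$ have law $(1-t)\nu_0+t\nu_1$, and all are independent. Put $b_{ij}=u_i^TM^{-1}u_j$, so that $\sum_jb_{ij}u_j=u_i$. Adding $y$ to $\xi_i$ thus has the same effect on $W$ as adding $yb_{ij}$ to each $V_j$. The likelihood ratio for the latter shift is

$$\Lambda_i(y)=\prod_j\frac{g(V_j-yb_{ij})}{g(V_j)},$$

an entire function of $y$. For bounded measurable $f$, the product rule gives

$$\frac{d}{dt}\int f\,d\mu_t=\sum_i\int Ef\big(W+(y-\xi_i)u_i\big)\,(\nu_1-\nu_0)(dy)=E\{f(W)\,\Xi\}, \tag{1.10}$$

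where

$$\Xi=\int\sum_i\Lambda_i(y-\xi_i)\,(\nu_1-\nu_0)(dy).$$

Given the $\xi_i$, the variable $\Xi$ has mean 0.

*Step 4. The size of $\Xi$.* Put $\Delta_i(y)=\Lambda_i(y)-1-y\Lambda_i'(0)$, and expand

$$S(y)=\sum_i\Delta_i(y-\xi_i)=\sum_{k\ge0}S_ky^k .$$

Then

$$\Xi=c_1\sum_i\Lambda_i'(0)+\sum_{k\ge1}c_kS_k .$$

The essential point is that the $\Delta_i$ are nearly orthogonal. Let

$$v_{il}=\sum_jb_{ij}b_{lj}=u_i^TM^{-1}u_l,\qquad w_{il}=\sum_jb_{ij}^2b_{lj}^2 .$$

By (1.8), $\sum_ib_{ij}^2\le u_j^TM^{-2}u_j\le C|u_j|^2$, and

$$v_{ii}\le Ch,\qquad \sum_{i,l}v_{il}^2\le\operatorname{trace}M^{-2}\le Cq,\qquad \sum_{i,l}w_{il}\le C\sum_j|u_j|^4\le Cq. \tag{1.11}$$

Lemma A.1 of the appendix shows that $\|\Lambda_i'(0)\|_2\le C$, and that for complex $y,y'$ of modulus $O(a\sqrt{\log n})$,

$$|E\,\Delta_i(y)\Delta_l(y')|\le C(v_{il}^2+w_{il})\,|yy'|^2\exp\{Ch(|y|^2+|y'|^2)\}. \tag{1.12}$$

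Let $\lambda=e^{L+2}$, and suppose $|y|\le\max(\lambda a\sqrt K,\,2m)$. Apply (1.12) at $y-\xi_i$ and $\bar y-\xi_l$, and average over the $\xi$'s by the Schwarz inequality. Since $ha^2\to0$, condition (1.5) bounds $E\{(1+\xi_i^4)\exp(Ch\xi_i^2)\}$. Summing by (1.11) gives

$$\|S(y)\|_2\le C\sqrt q\,(1+|y|)^2\exp(Ch|y|^2).$$

Now bound $\|S_k\|_2$ by Cauchy's formula and Minkowski's inequality.

For $2\le k\le K$, use the circle $|y|=\lambda a\sqrt k$, on which $Ch|y|^2\le k$. With (1.9),

$$|c_k|\,\|S_k\|_2\le C\sqrt q\,(\delta+n^{-3})\,k!\,e^{(L+1)k}(\lambda k)^{2-k}\le C\sqrt q\,(\delta+n^{-3})\,k^2e^{-k}.$$

For $k>K$, use the circle $|y|=2m$, on which $\exp(Ch|y|^2)\le n$. These terms total at most $C\sqrt q\,m^2n\,2^{-K}\le C/n$.

For $k=1$, use the unit circle. The terms containing $c_1$ total at most $C/n$. Therefore, uniformly in $t$,

$$\|\Xi\|_2\le\eta:=C\sqrt q\,\delta+C/n. \tag{1.13}$$

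*Step 5. The two metrics.* By (1.10) and (1.13), $d_{TV}(\mu_0,\mu_1)\le\eta$.

Beta and normal laws satisfy Poincaré inequalities. The constants add under convolution and are preserved by products. Since $M\le I$, it follows that for smooth $f$ of compact support,

$$\operatorname{Var}\{f(W)\mid\xi\}\le C\,E\{|\nabla f(W)|^2\mid\xi\}.$$

As $\Xi$ has conditional mean 0, (1.10) gives

$$\Big|\frac d{dt}\int f\,d\mu_t\Big|\le C\eta\Big(\int|\nabla f|^2d\mu_t\Big)^{1/2}.$$

By the Riesz representation theorem, $\mu_t$ solves the continuity equation for a velocity field whose norm in $L^2(\mu_t(dx)\,dt)$ is at most $C\eta$. The norm of any such field bounds $d_2(\mu_0,\mu_1)$; see Ambrosio, Gigli and Savaré (2008, Theorem 8.3.1).

Finally, average over $B$, using the convexity of $d_{TV}$ and $d_2^2$. For every $B$, $E\{|W|^2\mid B\}\le Cn$. So the sets violating (1.8) contribute $O(n^{-2})$ to $d_{TV}$ and $O(1/n)$ to $d_2^2$. ∎

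The next task is to choose the law from which to resample. Let $\hat\varepsilon=\Gamma Y$ be the residuals, and $s^2=|\hat\varepsilon|^2/(n-p)$. Put $A_{ij}=\Gamma_{ij}/\Gamma_{ii}$. The leave-one-out prediction errors are

$$e_i=\hat\varepsilon_i/\Gamma_{ii}=\varepsilon_i+\sum_{j\ne i}A_{ij}\varepsilon_j .$$

Each is a true error plus an independent contamination. If the error law were $G$, the contamination would have Laplace transform

$$\pi_{iG}(z)=\prod_{j\ne i}\psi_G(A_{ij}z).$$

A candidate $G$ is judged by removing this contamination and seeing whether $G$ comes back. Let

$$Z_G(z)=\frac1n\sum_{i=1}^n\Big\{\frac{\exp(ze_i)}{\pi_{iG}(z)}-ze_i\Big\}-\psi_G(z),\qquad D_L(G)=|s^2-\sigma_G^2|+\|Z_G\|_L . \tag{1.14}$$

Set $D_L(G)=\infty$ if a denominator vanishes in $|z|\le R$.

*Take the least positive integer $L$ for which some $G\in\mathcal F(L,a)$ has $D_L(G)<L/\sqrt n$, and let $\tilde F$ be such a $G$.*

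There is such an $L$, because the standard normal law qualifies eventually. For a measurable choice, take the first qualifying member of a fixed sequence whose transforms are dense among those of $\mathcal F(L,a)$, under locally uniform convergence. The law $\tilde F$ depends only on the residuals, the design, and $a$.

The bootstrap now proceeds as usual. Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from $\tilde F$, put $Y^*=X\hat\beta+\varepsilon^*$, and refit. Given the data, $U^TX(\hat\beta^*-\hat\beta)$ has law $\Psi(\tilde F)$.

**Theorem 1.2.** *Assume (1.1–2). Suppose $U$ is diffuse, and*

$$\limsup_n\max_iH_{ii}<1,\qquad \sqrt{\log n}\,\max_{i\ne j}|H_{ij}|\to0. \tag{1.15}$$

*Then for each $L_0$, uniformly in $\beta$ and in $F\in\mathcal F(L_0,a)$,*

$$d[\Psi(\tilde F),\Psi(F)]=O_P\big(\sqrt{q/n}\,\big).$$

*Proof.* By (1.15), the matrix $A$ has bounded operator norm. So its rows and columns have bounded length. Also

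$$\alpha_n:=2aR\max_{i\ne j}|A_{ij}|\to0 .$$

For $G\in\mathcal F(L,a)$, Taylor's formula and (1.5) give $|\psi_G(z)-1|\le C|z|^2\exp(La^2|z|^2)$. This has two consequences. First, for $|z|\le2R$ and $i\ne j$,

$$|\psi_G(A_{ij}z)-1|\le\tfrac12,\qquad|\log\pi_{iG}(z)|\le C|z|^2, \tag{1.16}$$

where $\log\pi_{iG}$ is the sum of the principal logarithms. Second, $\psi_G(t)\le\exp(Ca^2t^2)$ for real $t$. Hence any linear combination $e$ of the errors, with a coefficient vector of bounded length, satisfies

$$Ee^4\le C,\qquad E\exp(t|e|)\le2\exp(Ca^2t^2). \tag{1.17}$$

In particular, $J=n^{-1}\sum_i\exp\{e_i^2/(C_0a^2)\}$ has mean at most 2, for a suitable $C_0$.

Fix $\gamma>0$. Lemma A.2 shows that $E\,D_{L_1}(F)\le C/\sqrt n$ for some fixed $L_1$. Since $D_L$ decreases with $L$, there is an integer $L\ge L_0$ such that

$$D_L(F)<L/\sqrt n\quad\text{and}\quad J\le4/\gamma$$

with probability at least $1-\gamma$. On this event, the construction gives $\tilde F\in\mathcal F(L,a)$ and $D:=D_L(F)+D_L(\tilde F)\le2L/\sqrt n$.

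Put $f=\psi_F-\psi_{\tilde F}$. By (1.14),

$$f(z)=Z_{\tilde F}(z)-Z_F(z)+\frac1n\sum_i\exp(ze_i)\Big\{\frac1{\pi_{iF}(z)}-\frac1{\pi_{i\tilde F}(z)}\Big\}.$$

The function $f(u)/u^2$ is entire, and its value at 0 has modulus $|\sigma_F^2-\sigma_{\tilde F}^2|/2\le D$. Let $N$ be its maximum modulus on $|u|\le1/a$. By Schwarz's lemma, $|f(u)|\le|u|^2(D+2Na|u|)$ on that disc. So for $|z|\le R$,

$$|\log\pi_{iF}(z)-\log\pi_{i\tilde F}(z)|\le2\sum_{j\ne i}|f(A_{ij}z)|\le C|z|^2(D+\alpha_nN).$$

Also $n^{-1}\sum_i|\exp(ze_i)|\le J\exp(C_0a^2|z|^2)$, and $J\ge1$. With (1.16), this yields

$$|f(z)|\le CJ\,(D+\alpha_nN)\,|z|^2\exp(Ca^2|z|^2),\qquad|z|\le R. \tag{1.18}$$

Restricting to $|z|\le1/a$ gives $N\le CJ(D+\alpha_nN)$. For large $n$ we have $CJ\alpha_n\le\frac12$, so $\alpha_nN\le D$. Substitution in (1.18) gives $\|f\|_{L_2}\le CJD$ for a fixed $L_2\ge L$. Apply Theorem 1.1 with $L_2$. ∎

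For a fixed design, the conditions can be checked from the largest leverage alone. Let $\mathcal M(L,r)$ consist of the laws of mean 0 which satisfy (1.6) and $\int|x|^rdF\le L$.

**Theorem 1.3.** *Assume (1.1–2), and let $h=\max_iH_{ii}$. Fix $L$.*

*(a) Suppose $h\log n\to0$, and take $a=1$. Uniformly over $\mathcal F(L,1)$,*

$$d[\Psi_{np}(\tilde F),\Psi_{np}(F)]=O_P\big(\sqrt{p/n}\,\big).$$

*(b) Suppose $r\ge4$ and $hn^{2/r}\to0$, and take $a=h^{-1/4}n^{1/(2r)}$. Uniformly over $\mathcal M(L,r)$, the same distance tends to 0 in probability.*

*Proof.* In case (b), $ha^2\to0$ and $n/a^r\to0$. So in both cases $ha(a+\log n)\to0$. Since $|H_{ij}|\le h$, condition (1.15) holds.

The matrix Chernoff inequality (Tropp, 2012) shows that $M\ge\frac12\theta I$, except with probability $p\exp\{-\theta/(8h)\}=O(n^{-2})$. In that event $|u_i^TM^{-1}u_j|\le2h/\theta$. Thus $U=XQ^{-1}$ is diffuse, and claim (a) follows from Theorem 1.2.

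For claim (b), move the mass of $F$ outside $[-a,a]$ to 0. This changes the mean by at most $La^{1-r}$. Restore the mean by mixing in a point mass at $a$ or $-a$, of weight at most $La^{-r}$. Because $r\ge4$, the resulting law $F'$ lies in $\mathcal F(L',a)$ for a fixed $L'$. Moreover, using (1.4) and $p\le nh$,

$$n\,d_{TV}(F,F')\le Cn/a^r\to0,\qquad p\,d_2(F,F')^2\le Cnh\,a^{2-r}\to0 .$$

The first bound shows that the laws of the data under $F$ and $F'$ merge in total variation. The two bounds and (1.3) show that $d[\Psi_{np}(F),\Psi_{np}(F')]\to0$. Apply Theorem 1.2 to $F'$. ∎

For typical designs the logarithm is unnecessary. In the next theorem the design is drawn at random, independently of the errors, and then held fixed. Thus $\Psi$ is still the distribution given $X$.

**Theorem 1.4.** *Assume (1.1–2), fix $L$, and take $a=1$. Let the rows $x_i^T$ of $X$ be i.i.d., with $\Sigma=Ex_ix_i^T$ nonsingular. The following hold for almost every sequence of designs, uniformly over $\mathcal F(L,1)$.*

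*(a) Suppose $E\exp\{(v^Tx_i)^2/\kappa^2\}\le2$ whenever $v^T\Sigma v=1$, with $\kappa$ fixed. If $p/n\to0$, then*

$$d[\Psi_{np}(\tilde F),\Psi_{np}(F)]=O_P\big(\sqrt{p/n}\,\big).$$

*(b) Suppose the rows are $N(0,\Sigma)$ and $\limsup p/n<1$. Let $\Psi$ be the standardized joint law of $q$ linearly independent contrasts, chosen before $X$ is drawn. If $q/n\to0$, then*

$$d[\Psi(\tilde F),\Psi(F)]=O_P\big(\sqrt{q/n}\,\big).$$

*Proof.* A change of parameters makes $\Sigma=I$. The singular values of a matrix of $k$ such rows lie within $C\sqrt p+t$ of $\sqrt k$, except with probability $2\exp(-t^2/C)$. For normal rows the coefficient of $\sqrt p$ can be taken as 1. See Vershynin (2012, Theorem 5.39 and Corollary 5.35). Each bound below holds for all indices at once, outside an event of probability $O(n^{-5})$ for the pair $(X,B)$.

Let $G_i=X^TX-x_ix_i^T$. In both cases, $G_i\ge(n/C)I$ and $|x_i|^2\le C(p+\log n)$. The Sherman–Morrison formula gives

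$$H_{ij}=\frac{x_i^TG_i^{-1}x_j}{1+x_i^TG_i^{-1}x_i}.$$

So the $H_{ii}$ stay away from 1, and in case (a) they tend uniformly to 0. For $j\ne i$, the vector $G_i^{-1}x_j$ is independent of $x_i$. Its squared length is at most $(C/n)\,x_j^TG_i^{-1}x_j\le C/n$. Hence $|H_{ij}|\le C\sqrt{(\log n)/n}$, as required for (1.15).

In case (a), let $X_B$ consist of the rows in $B$. Both $X^TX/n$ and $X_B^TX_B/(\theta n)$ are $I+o(1)$ in operator norm, so $M\ge\frac12\theta I$. For $i\notin B$ and $j\in B$, the independence argument just given shows that

$$|u_i^TM^{-1}u_j|=|x_i^T(X_B^TX_B)^{-1}x_j|\le C\sqrt{(\log n)/n}.$$

By Markov's inequality, the conditional probability given $X$ that (1.8) fails is at most $n^{-2}$, except for designs of probability $O(n^{-3})$. By the Borel–Cantelli lemma, the conditions of Theorem 1.2 hold almost surely.

In case (b), the law of $X$ is invariant under orthogonal transformations of $\mathbb R^n$. So the column space of $U$ is uniformly distributed, like that of a normal design with $q$ columns. Diffuseness depends only on that space, and the argument for (a) applies with $q$ in place of $p$. ∎

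These theorems cover any method of simultaneous inference based on $W$. Let $\phi_n$ be any measurable real function on $\mathbb R^q$, and let $\hat t$ be its $1-\gamma$ quantile under $\Psi(\tilde F)$. If the total variation error is at most $\eta$, then $\hat t$ lies between the true $1-\gamma-\eta$ and $1-\gamma+\eta$ quantiles. So under the conditions of any of Theorems 1.2–1.4, uniformly in $\phi_n$,

$$P\{\phi_n(W)\le\hat t\}\ge1-\gamma-o(1),\qquad P\{\phi_n(W)<\hat t\}\le1-\gamma+o(1).$$

Scheffé's ellipsoid, Tukey's range, and counts of exceedances are all special cases.

Earlier results beyond $p^2/n\to0$ concern particular statistics or particular sets. Mammen (1993) treats contrasts and $F$ statistics, and Lopes (2014) treats contrasts of ridge estimates. Chernozhukov, Chetverikov and Kato (2017) treat rectangles and related convex sets, and Fang and Koike (2024) obtain sharper bounds for balls. The last two papers work through normal approximation, which cannot handle all sets once $p^2/n\to\infty$: see Portnoy (1986) and Example 2.1. For $p$ proportional to $n$, El Karoui and Purdom (2018) study one prespecified contrast.

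Several ingredients here have precedents. That a residual is a multiple of the error plus an independent term underlies Lemma 3.2 of BF. El Karoui and Purdom proposed resampling from prediction errors after deconvolving a normal contamination. McCullagh and Pregibon (1987) estimate low-order cumulants from residuals. Splitting off a smooth component under (1.6) is the device used by Bally and Caramellino (2016) for limit theorems in total variation. Comparing smoothed laws through their moments, and fitting a law to estimated moments, are familiar from normal mixtures; see Wu and Yang (2020). The new step is the near-orthogonality in (1.11–12), which makes the $n$ separate replacements cost only $\sqrt q$.

The hypotheses should be kept in view. BF allow arbitrary leverages and do not assume (1.6), so their theorems are not special cases of these. Also, $\tilde F$ is defined by a search over laws, and nothing is claimed about the cost of that search.

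## 2. EXAMPLES

Consider the one-way layout with $p$ cells of size $T$:

$$Y_{ij}=\beta_i+\varepsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,T. \tag{2.1}$$

Here $n=pT$, every leverage is $1/T$, and $W$ has independent coordinates $W_i=T^{-1/2}\sum_j\varepsilon_{ij}$. The condition $p^2/n\to0$ requires $T/p\to\infty$. Theorem 1.3(a) requires only $T/\log n\to\infty$.

Put $\phi_k(W)=p^{-1/2}\sum_iW_i^k$. For error laws of mean 0 on a fixed bounded interval, Hoeffding's inequality bounds each moment of $W_i$ uniformly in $T$. So $\phi_k(W)$ has bounded variance. The same is true for normal errors.

*Example 2.1. No fixed number of moments is enough.* Suppose two such laws $F$ and $G$ first differ in their $k$th moments, by $c\ne0$. The $k$th cumulant of $W_i$ is $T^{1-k/2}$ times that of the errors, and the lower cumulants agree. So the two means of $\phi_k(W)$ differ by

$$c\,p^{1/2}\,T^{1-k/2}.$$

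Take $F$ with a nonzero third moment, and $G$ normal with the same variance. Then the normal approximation has total variation error tending to 1 as soon as $p^2/n\to\infty$.

Now take $T$ of order $(\log n)^2$. The displayed difference diverges for every $k$. Hence $d_{TV}[\Psi_{np}(F),\Psi_{np}(G)]\to1$ for any two distinct bounded laws of mean 0. In particular, no Edgeworth expansion of fixed order can work for all of them. Theorem 1.3(a) still applies to each one with a component as in (1.6), and gives an error of order $1/\log n$.

*Example 2.2. Rescaling the residuals is not enough.* Let $F$ be bounded, with third moment $c\ne0$, and let $T\to\infty$. Resample from the residuals, multiplied by $\sqrt{T/(T-1)}$ to correct the variance. The cells are independent, so the third moment of this resampling law is

$$c\,\frac{T-2}{\sqrt{T(T-1)}}+O_P(p^{-1/2})=c\Big\{1-\frac3{2T}+O(T^{-2})\Big\}+O_P(p^{-1/2}).$$

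If $p^4/n^3\to\infty$, the bootstrap mean of $\phi_3$ is therefore wrong by an amount of order $p^{1/2}T^{-3/2}\to\infty$. Its variance stays bounded. So this bootstrap fails beyond $p=n^{3/4}$, well inside the range where resampling from $\tilde F$ succeeds.

## 3. THE FAILURE OF ALL METHODS

In this section $\hat\Psi$ is any estimate of $\Psi(F)$ computed from $X$ and $Y$. It need not be a bootstrap. The first result shows that the rate $\sqrt{q/n}$ cannot be improved for any design. Applied along subsequences, it also shows that $q/n\to0$ is necessary for consistency.

**Theorem 3.1.** *For any sequence of designs, matrices $U$, and estimates $\hat\Psi$, there is a fixed normal law $F$ for which $d_{TV}[\hat\Psi,\Psi(F)]$ is not $o_P(\sqrt{q/n})$ when $\beta=0$. The same holds for $d_2$.*

*Proof.* Let $\delta=n^{-1/2}$. Compare the variances $e^t$ and $e^t(1+\delta)$, where $0\le t\le1$. The relative entropy of the second law of $Y$ with respect to the first is at most $n\delta^2/4$. So their total variation distance is below $\frac12$.

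The corresponding laws of $W$ have total variation distance at least

$$P\{q/(1+\delta)<\chi_q^2\le q\}\ge2c\sqrt{q/n},$$

for an absolute $c>0$. Indeed, the interval has length between $q\delta/2$ and $\min(q/2,\sqrt q)$, and the density on it is at least a constant times $q^{-1/2}$. Their $d_2$ distance is $\sqrt q$ times the difference of the standard deviations, and obeys the same bound if $c$ is small.

Let $P_n(t)$ be the probability, under variance $e^t$, that the error is at least $c\sqrt{q/n}$. Then $P_n(t)+P_n(t+\log(1+\delta))\ge\frac12$. So $\int_0^2P_n(t)\,dt\ge\frac14$, and $P_n$ cannot tend to 0 everywhere. ∎

The next result shows that the logarithm in Theorem 1.3(a) is needed. The failure occurs in the Lévy–Prokhorov metric, and hence in both $d_{TV}$ and $d_2$.

**Theorem 3.2.** *Fix $\kappa>0$, and consider (2.1) with $T\le\kappa\log n$. There is an $L$ such that, for every $\hat\Psi$,*

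$$\liminf_n\ \sup_{\beta,\ F\in\mathcal F(L,1)}P\{d_{LP}[\hat\Psi,\Psi_{np}(F)]\ge\tfrac13\}\ge\tfrac12 .$$

*The supremum may be restricted to laws on $[-2,2]$ with densities bounded by $L$.*

*Notes*

1. With Theorem 1.3(a), this settles the layout (2.1). Consistency uniformly over every $\mathcal F(L,1)$ is possible if and only if $p\log n/n\to0$.
2. The proof gives the error density a fine periodic ripple. Differences within cells do not reveal the phase of the ripple, but the cell sums depend on it. Hiding a phase in this way is a known obstacle to recovering a function from its higher correlations; compare Jaming and Kolountzakis (2003).

*Proof.* Call a quantity *negligible* if it is $O(n^{-b})$ for every $b$. Put $N=n^{1/10}$. Suppose $\chi$ has period 1 and mean $\bar\chi$, and $\phi$ is smooth with compact support. Integration by parts $k$ times gives

$$\Big|\int\phi(x)\chi(Nx-t)\,dx-\bar\chi\int\phi\Big|\le2\sup|\chi|\;N^{-k}\int|\phi^{(k)}| . \tag{3.1}$$

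Fix a smooth even density $f$ supported on $[-1,1]$, with $f(0)>0$. Fix a smooth, positive, even function $w$ of period 1 and mean 1, so concentrated near the integers that

$$\rho:=\int_0^1w(x)\cos2\pi x\,dx\ge e^{-1/(10\kappa)} .$$

Then $\rho^T\ge n^{-1/10}$. For $t=0$ and $t=1/(2T)$, let $F_t$ be obtained from $f(x)w(Nx-t)$ by normalizing to mass 1 and shifting to mean 0. By (3.1), both adjustments are negligible. So the $F_t$ meet the requirements of the theorem for a fixed $L$. Again by (3.1), up to a negligible error,

$$\int\exp(2\pi\sqrt{-1}\,Nx)\,F_t(dx)=\rho\exp(2\pi\sqrt{-1}\,t). \tag{3.2}$$

*The data do not distinguish the two laws.* Within a cell, let $x_j$ be the $j$th error minus the first, so $x_1=0$. Apart from the normalization, $(x_2,\dots,x_T)$ has density

$$\int\prod_{j=1}^Tf(x_j+y)\prod_{j=1}^Tw(Nx_j+Ny-t)\,dy .$$

Apply (3.1) in $y$. The periodic factor is at most $(\sup w)^T\le n^C$, and its mean does not depend on $t$. By Leibniz's rule, the $k$th derivative in $y$ of the first product has $L^1$ norm at most $C_kT^k$, integrating over $y,x_2,\dots,x_T$. Since $k$ is arbitrary, the two densities are at negligible $L^1$ distance. This remains so for all $p$ cells together.

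Give the $\beta_i$ independent uniform laws on $[-n^3,n^3]$. Conditionally on the errors, $(Y_{11},\dots,Y_{p1})$ is then within $O(p/n^3)$ of that same uniform law, in total variation. These observations and the differences determine $Y$. So the two marginal laws of $Y$ merge.

*The two laws of $W$ are far apart.* Let

$$\Phi(W)=\frac1p\sum_i\cos(2\pi N\sqrt T\,W_i).$$

By (3.2), its two means are $\rho^T$ and $-\rho^T$, up to negligible errors. Its variance is at most $1/p=o(\rho^{2T})$. So the two laws concentrate on $\{\Phi\ge\rho^T/2\}$ and $\{\Phi\le-\rho^T/2\}$ respectively.

The Lipschitz constant of $\Phi$ is at most $2\pi N\sqrt{T/p}$. These sets are therefore at distance at least $n^{3/10}/(2\pi T)\to\infty$, and the $d_{LP}$ distance between the laws tends to 1. For large $n$, no value of $\hat\Psi$ is within $\frac13$ of both. Since the laws of $Y$ merge, the theorem follows. ∎

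Finally, the exponent in Theorem 1.3(b) is the right one.

**Theorem 3.3.** *Fix $r\ge4$. Suppose all leverages equal $h$, and $hn^{2/r}/\log n\to\infty$. For large $L$, no estimate of $\Psi_{np}(F)$ is consistent in total variation uniformly over $\mathcal M(L,r)$.*

*Proof.* Let $F_0=N(0,1)$. Obtain $F_1$ by adding an independent jump, equal to $\pm n^{1/r}$ with probability $1/(2n)$ each and to 0 otherwise. Both laws lie in a fixed $\mathcal M(L,r)$.

Consider $h^{-1/2}\max_i|(H\varepsilon)_i|$, which is a function of $W$. Under $F_0$ it is at most $2\sqrt{\log n}$, with probability tending to 1. Under $F_1$, with probability tending to $1/e$, there is exactly one jump and the statistic is at least $h^{1/2}n^{1/r}-2\sqrt{\log n}$. Hence

$$\liminf_n d_{TV}[\Psi_{np}(F_0),\Psi_{np}(F_1)]\ge1/e .$$

But the law of the data under $F_1$ dominates $(1-1/n)^n$ times their law under $F_0$. An estimate consistent under $F_0$ is therefore close to $\Psi_{np}(F_0)$ with probability at least $1/e-o(1)$ under $F_1$. ∎

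## APPENDIX

**Lemma A.1.** *In the setting of Steps 3 and 4 of Theorem 1.1, $\|\Lambda_i'(0)\|_2\le C$. For each fixed $c$, inequality (1.12) holds for complex $y,y'$ of modulus at most $ca\sqrt{\log n}$, with $C$ depending also on $c$.*

*Proof.* Begin with one coordinate. Write $V=V_0+\tau Z$, where $V_0$ has density $g_0$ and $Z$ is an independent standard normal. For complex $u$ and $k=0,1,2$,

$$\frac{g^{(k)}(V-u)}{g(V)}=E\Big\{\frac{g_0^{(k)}(V_0)}{g_0(V_0)}\exp\Big(\frac{uZ}\tau-\frac{u^2}{2\tau^2}\Big)\,\Big|\,V\Big\}.$$

The exponential has mean 1 and mean square modulus $\exp(|u|^2/\tau^2)$. The first factor is square integrable, because $g_0$ vanishes to the fourth order at its endpoints.

Put $\zeta(u)=g(V-u)/g(V)-1$ and $\ell=\zeta'(0)$. Then $E\zeta(u)=E\ell=0$ and $\|\ell\|_2\le C$. For $|u|\le12cL\tau$, Taylor's formula gives

$$\|\zeta(u)\|_2\le C|u|,\qquad\|\zeta(u)-u\ell\|_2\le C|u|^2. \tag{A.1}$$

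By (1.8), this range contains every $yb_{ij}$ and $y'b_{lj}$.

Let $\zeta_j,\ell_j$ be the copies built from $V_j$. Then $\Lambda_i'(0)=\sum_jb_{ij}\ell_j$ has mean square at most $Ch$. Furthermore,

$$\Delta_i(y)=\sum_j\{\zeta_j(yb_{ij})-yb_{ij}\ell_j\}+\sum_{B'\subset B,\ |B'|\ge2}\ \prod_{j\in B'}\zeta_j(yb_{ij}).$$

Multiply by the like expansion of $\Delta_l(y')$. A product of terms with different index sets has mean 0. By (A.1), the terms with one index contribute at most $C|yy'|^2w_{il}$. With $\rho_j=E\,\zeta_j(yb_{ij})\zeta_j(y'b_{lj})$, the rest contribute

$$\prod_j(1+\rho_j)-1-\sum_j\rho_j .$$

Replace the factors $1+\rho_j$ by $e^{\rho_j}$ one at a time, and use $|e^x-1-x|\le|x|^2e^{|x|}$. The modulus of the last display is at most

$$\Big\{\sum_j|\rho_j|^2+\Big|\sum_j\rho_j\Big|^2\Big\}\exp\Big(\sum_j|\rho_j|\Big). \tag{A.2}$$

By (A.1), $|\rho_j|\le C|yy'b_{ij}b_{lj}|$. So by (1.11),

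$$\sum_j|\rho_j|\le Ch|yy'|,\qquad\sum_j|\rho_j|^2\le C|yy'|^2w_{il}.$$

Also by (A.1),

$$|\rho_j-yy'b_{ij}b_{lj}E\ell^2|\le C|yy'b_{ij}b_{lj}|\,(|yb_{ij}|+|y'b_{lj}|).$$

Sum over $j$ and apply the Schwarz inequality:

$$\Big|\sum_j\rho_j\Big|\le C|yy'|\Big\{|v_{il}|+(|y|+|y'|)\sqrt{h\,w_{il}}\Big\}.$$

Substitute these bounds in (A.2), and absorb the factor $h(|y|+|y'|)^2$ into the exponential. This gives (1.12). ∎

The second lemma plays the part of Lemma 3.1 in BF, whose proof bounds the variance of the empirical Laplace transform of the residuals by $O(n^{-1/2})$. Here the order $1/n$ is needed, on a disc that may grow with $n$.

**Lemma A.2.** *Assume (1.1–2) and (1.15). For each $L_0$ there is an $L_1$ such that $E\,D_{L_1}(F)\le C/\sqrt n$ whenever the errors have law $F\in\mathcal F(L_0,a)$.*

*Proof.* The estimate $s^2$ is unbiased. Its variance is at most $C/(n-p)$, since the fourth moment is bounded. By (1.15), $n-p\ge n/C$. So only $Z_F$ needs attention.

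Fix $|z|\le2R$. Write $\omega$ for a bound of the form $C|z|^2\exp(Ca^2|z|^2)$. Put

$$\phi_i(x)=e^{zx}/\pi_{iF}(z)-zx,\qquad\Phi=\sum_i\phi_i(e_i).$$

Then $E\phi_i(e_i)=\psi_F(z)$, so $Z_F(z)=(\Phi-E\Phi)/n$. By (1.16), $|\phi_i'(0)|\le\omega$ and $|\phi_i''(x)|\le\omega e^{|zx|}$. By (1.17) and the Schwarz inequality, $\|\phi_i'(e_i)\|_2\le\omega$.

Let $e_{ij}=e_i-A_{ij}\varepsilon_j$ and $\Phi_j=\sum_i\phi_i(e_{ij})$. Neither depends on $\varepsilon_j$. For large $n$, all $|A_{ij}|\le1$. By Taylor's formula, each of

$$\Phi-\Phi_j-\varepsilon_j\sum_iA_{ij}\phi_i'(e_{ij})\qquad\text{and}\qquad\sum_iA_{ij}\{\phi_i'(e_{ij})-\phi_i'(e_i)\}$$

has modulus at most

$$\omega\,(1+\varepsilon_j^2)\,e^{|z\varepsilon_j|}\sum_iA_{ij}^2\,e^{|ze_{ij}|}.$$

By independence, (1.5) and (1.17), this has root mean square at most $\omega$. Using independence once more,

$$\|\Phi-\Phi_j\|_2\le\sigma_F\Big\|\sum_iA_{ij}\phi_i'(e_i)\Big\|_2+\omega .$$

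The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) and the bound on the operator norm of $A$ now give

$$E|\Phi-E\Phi|^2\le\sum_j\|\Phi-\Phi_j\|_2^2\le C\sum_i\|\phi_i'(e_i)\|_2^2+n\omega^2\le n\omega^2 .$$

Thus

$$E|Z_F(z)/z^2|\le Cn^{-1/2}\exp(C_1a^2|z|^2),\qquad0<|z|\le2R. \tag{A.3}$$

Since $Z_F(0)=Z_F'(0)=0$, the function $Z_F(z)/z^2$ is analytic on that disc. For $|z|\le R$, its value is its average over the points $u$ with $|u-z|\le1/a$. At those points, $a^2|u|^2\le2a^2|z|^2+2$. So, integrating with respect to area,

$$\|Z_F\|_{L_1}\le e^{L_1}a^2\int_{|u|\le2R}|Z_F(u)/u^2|\,\exp(-\tfrac12L_1a^2|u|^2)\,du .$$

Take $L_1=2C_1+2$ and apply (A.3). ∎
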